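\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand\norm[1]{\lVert#1\rVert}

\begin{document}
\title{If Any Normalisation Uniformly Removes Rotational Indeterminacy in the Gaussian Factor Model, Principal Components Do}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when orthonormal factors can be estimated without a rotation matrix, allowing every possible normalisation. The model is Gaussian with independent observations, white idiosyncratic noise, bounded average variance and an estimable factor space. The number of factors $r$ may grow, and all their linear combinations must be recovered in mean square, up to the signs and order of the factors. Let $g_j$ be the relative gaps between consecutive common eigenvalues. Some normalisation can be estimated uniformly over the loadings with these eigenvalues if and only if $\sum_j\exp(-cTg_j^2)\to0$ for every $c>0$, and in that case principal components succeed. If a normalisation need only work for most orientations of the loadings, it still requires $r=o(\sqrt{T\log T})$, whatever the eigenvalues and the size of the cross-section. This bound is sharp. For strong factors of comparable size the exact condition is $r=o(\sqrt T)$, although their span can be estimated for $r=o(\min(n,T))$.
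\end{abstract}

\section{Introduction}
Consider $n$ series, observed over $T$ periods, with a factor structure
\begin{align}
y_t=\Lambda F_t+e_t,\qquad \E F_tF_t'=I_r. \label{eq:model}
\end{align}
The pair $(\Lambda Q,Q'F_t)$ generates the same data for every orthogonal $Q$. Accordingly, the classical theory of the principal components estimator \citep{bai2003} and its extensions to weak factors \citep{fan2024} give
\begin{align}
\hat F_t-\hat HF_t\to0 \label{eq:space}
\end{align}
for a random matrix $\hat H$. Interpreting the factors, or the coefficients of a regression on them, calls for more. One has to select a representation by a normalisation and show that $\hat H$ can be dropped for that representation.

\citet{gersing2024} does this for the representation that diagonalises the limit of $\Lambda'\Lambda/n$. He assumes that $r$ is fixed and that this limit has distinct eigenvalues. \citet{barigozzi2026} add central limit theorems and ask which identifying restrictions are well posed. \citet{jiang2026} treat a fixed number of weak factors, again with separated eigenvalues. Other normalisations, such as a triangular block of loadings \citep{anderson1956,bai2013}, replace the condition on the eigenvalues by a rank condition on chosen series.

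Each of these results gives a sufficient condition for one normalisation. They leave open whether separated eigenvalues are a requirement of principal components or of the problem itself, and how many factors can be freed of their rotation. We answer both questions for the Gaussian model with white noise and an estimable factor space (A\ref{A:model} and A\ref{A:strength} below). We call a normalisation estimable if all unit-length linear combinations of its factors are recovered in mean square, up to the signs and order of the factors.

Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $\Lambda'\Lambda$, and put $g_j=1-\mu_{j+1}/\mu_j$. Theorem \ref{thm:equiv} shows that \emph{some} normalisation is estimable, uniformly over the loadings with these eigenvalues, if and only if
\begin{align}
\sum_{j=1}^{r-1}\exp(-cTg_j^2)\to0\qquad\text{for every }c>0. \label{eq:gap}
\end{align}
Whenever (\ref{eq:gap}) holds, the normalised sample principal components do the job. So no other normalisation works on a larger set of spectra, even if the spectrum is known. For fixed $r$ the condition reads $\sqrt Tg_j\to\infty$ for all $j$.

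One may hope that failure is confined to exceptional loadings. For many factors this is not so. By Theorem \ref{thm:barrier}, a normalisation that is estimable merely for most orientations of the loadings can exist only if
\begin{align}
r=o\Big(\sqrt T+\log(\mu_1/\mu_r)\sqrt{T/\log T}\Big). \label{eq:barrier}
\end{align}
In particular $r=o(\sqrt{T\log T})$, however large $n$ is and however well the eigenvalues are spaced. Theorem \ref{thm:sharp} shows that this is sharp. For strong factors of comparable size, that is $\mu_j\asymp n/r\to\infty$, the conditions are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Aim & Condition\\
\hline
factor space & $r=o(T)$ suffices\\
factors, for most loadings & $r=o(\sqrt T)$, exact for every spacing\\
factors, for all loadings & $r=o(\sqrt{T/\log T})$, exact for the best spacing\\
\hline
\end{tabular}
\end{center}

The obstruction is topological, and its qualitative form is known. \citet{ellis2004} showed that methods of factor analysis must have singularities, and \citet{dym2024} that there is no continuous choice of representatives for matrices modulo rotation. These arguments do not settle our questions, because on loadings with given distinct eigenvalues the principal factors \emph{are} continuous up to sign. We show that the obstruction returns once small rotations of neighbouring factors cannot be detected in the sample. When (\ref{eq:barrier}) fails, we show further that it cannot be confined to a negligible set of loadings.

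Sufficiency of (\ref{eq:gap}) also needs a new argument. The gaps may be far smaller than the norm of the sampling error and than the bias of the sample eigenvalues. We therefore track the sample gaps directly and compare two independent samples.

\section{General Setup}
Limits are taken as $T\to\infty$, with $n$, $r$ and $M=\diag(\mu_1,\dots,\mu_r)$ depending on $T$. We write $\norm\cdot$ for the spectral norm, $\norm\cdot_F$ for the Frobenius norm and $B^+$ for the pseudo-inverse. Constants $c,C>0$ do not depend on $T$, and inequalities are claimed for large $T$.

\begin{assumption}[Gaussian Factor Model]\label{A:model}
In (\ref{eq:model}) the $F_t\sim N(0,I_r)$ and $e_t\sim N(0,I_n)$ are all independent. The matrix $\Lambda$ belongs to the set $\mathcal L$ of all $n\times r$ matrices for which $\Lambda'\Lambda$ has eigenvalues $\mu_1\ge\dots\ge\mu_r$.
\end{assumption}

\begin{assumption}[Factor Strength]\label{A:strength}
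(i) $\mu_r\to\infty$ and $n/(T\mu_r)\to0$. (ii) $\sum_j\mu_j\le B_\Lambda n$ for a constant $B_\Lambda$.
\end{assumption}

Part (i) makes the factor space estimable (Lemma \ref{lem:space}). Part (ii) bounds the average variance of the series. Weak factors and factors of very different strengths are allowed. Together the two parts give $r=o(n)$, $r=o(T)$ and $\mu_1/\mu_r=o(T)$. Our impossibility results extend to every model that contains A\ref{A:model}. The positive results are proved under A\ref{A:model} only.

A \emph{normalisation} is a measurable map $A:\mathcal L\to O(r)$ with $A(\Lambda Q)=A(\Lambda)Q$ for all $Q\in O(r)$. It selects the factors $A(\Lambda)F_t$, which do not depend on the initial representation. Their loadings are $\Lambda A(\Lambda)'$. The \emph{principal} normalisation gives these loadings the Gram matrix $M$. The \emph{triangular} normalisation makes their first $r$ rows lower triangular. Signs, ties and singular cases are resolved by any measurable convention.

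An \emph{estimator} is an $r\times n$ matrix of weights $\hat K$ computed from $Y=(y_1,\dots,y_T)'$, and the estimated factors are $\hat Ky_t$. Both $A$ and $\hat K$ may depend on $n$, $T$ and $M$. With $P$ ranging over signed permutation matrices, set
\[
d(B_1,B_2)=\min_P\norm{B_1-PB_2},\qquad \ell(K,\Lambda,B)=\max\{d(K\Lambda,B),\norm K\}.
\]
The function $d$ is a pseudo-metric. For a new observation $(y_0,F_0)$,
\[
\min_P\sup_{\norm a=1}\E\big[a'(Ky_0-PBF_0)\big]^2=\min_P\norm{[K\Lambda-PB,\ K]}^2
\]
lies between $\ell^2$ and $2\ell^2$. Thus $\ell$ measures mean square error, and $\hat K\Lambda$ plays the part of $\hat H$ in (\ref{eq:space}).

Let $\mathcal V$ be the set of $n\times r$ matrices with orthonormal columns. For $V\in\mathcal V$ put $\Lambda_V=VM^{1/2}$, and let $\Pp_V$ be the corresponding law of $Y$. Every element of $\mathcal L$ is a rotation of some $\Lambda_V$. Define
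\[
\alpha_\delta(V)=\Pp_V\big\{\ell(\hat K,\Lambda_V,A(\Lambda_V))>\delta\big\}.
\]
We say that $\hat K$ estimates $A$ \emph{uniformly} if $\sup_V\alpha_\delta(V)\to0$ for every $\delta>0$. It estimates $A$ \emph{on average} if $\E\alpha_\delta(V)\to0$ for every $\delta>0$ when $V$ is uniform on $\mathcal V$. This is the orientation of loadings with i.i.d.\ centred Gaussian rows. A normalisation is \emph{estimable} in either sense if such a $\hat K$ exists.

We use four known facts.
\begin{itemize}
\item[(F1)] Let $G$ be a $p\times q$ standard Gaussian matrix. Its singular values lie in $\sqrt p\pm(\sqrt q+t)$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson2001}. Also $\E\norm{B_1GB_2}\le\norm{B_1}\norm{B_2}_F+\norm{B_1}_F\norm{B_2}$, and $\E\norm{G^+}\le C\sqrt p/(p-q)$ for $p>q$ \citep{halko2011}.
\item[(F2)] The expected norm of a centred Gaussian matrix increases with the covariance matrix of its entries, by Jensen's inequality. If the entries are independent, it is at most a universal constant times the expected largest Euclidean norm of a row or column \citep{latala2018}.
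\item[(F3)] If $u$ is uniform on the unit sphere of $\R^q$, then $\E\norm{Bu}^4\le3\norm B_F^4/q^2$.
\item[(F4)] A Lipschitz function $f$ on a fixed rectangle in $\R^2$ satisfies $(\osc f)^8\le C\int f^4\int\norm{\nabla f}^4$, where $\osc f=\sup f-\inf f$. This is the Gagliardo--Nirenberg inequality \citep{nirenberg1959}, applied to $f$ minus its mean and combined with Poincar\'e's inequality.
\end{itemize}

Let $a_1\ge a_2\ge\dots$ be the squared singular values of $Y$, and put $D=\diag(a_1,\dots,a_r)$. Let $\hat U$ and $\hat V$ contain the first $r$ left and right singular vectors. The normalised sample principal components have weights
\[
\hat K_{pc}=\sqrt T\,D^{-1/2}\hat V'.
\]
When studying them we may take $\Lambda=(M^{1/2},0)'$, by orthogonal invariance. Then $\Gamma=\E y_ty_t'=\diag(I_r+M,I_{n-r})$ and
\[
Y=[X(I_r+M)^{1/2},\ N]
\]
with independent standard Gaussian matrices $X$ and $N$. Put
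\[
\rho=1+n/T=o(\mu_r),\qquad \Pi=I_n-\hat V\hat V',\qquad Z=\Gamma^{1/2}\hat K_{pc}',
\]
and let $H$ be the top $r\times r$ block of $Z$. Call $Y$ \emph{tame} if the singular values of $X$ lie in $[\sqrt T/2,2\sqrt T]$ and $\norm N^2\le16T\rho$. By (F1) this has probability tending to one.

\begin{lemma}[Consistency up to Rotation]\label{lem:space}
Assume A\ref{A:model} and A\ref{A:strength}.
\begin{itemize}
\item[(i)] For tame $Y$ we have $a_r\ge T\mu_r/4$, $a_{r+1}\le16T\rho\le a_r/4$, $\norm Z\le C$, $\norm{\Gamma^{1/2}\Pi}^2\le C\rho$ and $\norm{\Gamma^{1/2}\Pi}_F^2\le CT\rho$.
\item[(ii)] The norms of $H'H-I_r$, $\hat K_{pc}\Lambda-H'$ and $\hat K_{pc}$ tend to zero in probability.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The eigenvalue bounds follow from $YY'=X(I+M)X'+NN'$ and Weyl's inequality. Split $v\in\R^n$ as $(v_1,v_2)$ with $v_1\in\R^r$. Then $\norm{(I+M)^{1/2}v_1}\le2T^{-1/2}(\norm{Yv}+\norm N\norm{v_2})$, so $\Gamma\preceq C(Y'Y/T+\rho I)$. This bounds $Z$ and $\Gamma^{1/2}\Pi$. Finally $\norm{\Gamma^{1/2}\Pi}_F^2\le n+\norm{\Lambda'\Pi}_F^2\le n+Cr\rho$.

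(ii) We have $\norm{\hat U-T^{-1/2}XH}\le\norm N a_r^{-1/2}\to0$ and $\norm{X'X/T-I}\to0$, which gives the first claim. The others follow from $\hat K_{pc}\Lambda=H'M^{1/2}(I+M)^{-1/2}$ and $\norm{\hat K_{pc}}^2=T/a_r$.
\end{proof}

\section{The Equivalence Result}
Lemmas \ref{lem:gaps} and \ref{lem:repro} prepare the sufficiency of (\ref{eq:gap}), and Lemmas \ref{lem:top} and \ref{lem:obst} its necessity. The first one starts from a very long sample and deletes observations one at a time. This moves the eigenvalues by the classical random corner process.

\begin{lemma}[The Sample Keeps the Gaps]\label{lem:gaps}
Under A\ref{A:model}, A\ref{A:strength} and (\ref{eq:gap}), with probability tending to one, $\log(a_j/a_{j+1})\ge g_j/2$ for all $j<r$.
\end{lemma}
\begin{proof}
We may assume $r\ge2$. By (\ref{eq:gap}), $\omega=T\min_jg_j^2\to\infty$. Since $\sum_j g_j\le\log(\mu_1/\mu_r)\le\log T$, it follows that $r\le\sqrt T\log T$.

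Extend the sample indefinitely, and let $Y_m$ contain its first $m$ rows. Let $a_1(m)\ge\dots\ge a_m(m)$ be the eigenvalues of $Y_mY_m'$, and put $\gamma_j(m)=\log(a_j(m)/a_{j+1}(m))$. As $m\to\infty$,
\[
\gamma_j(m)\to\log\frac{1+\mu_j}{1+\mu_{j+1}}\ge0.9g_j\quad\text{a.s.}
\]
Choose $m_0>T$ so that $\gamma_j(m_0)\ge0.8g_j$ for all $j$ with probability tending to one. As in Lemma \ref{lem:space}, and by a chi-square bound on the Frobenius norm of the noise block,
\begin{align}
a_r(m)\ge m\mu_r/4,\qquad a_{r+1}(m)\le a_r(m)/4,\qquad\sum_{k>r}a_k(m)\le2nm \label{eq:bulk}
\end{align}
fails with probability at most $Ce^{-cm}$. So (\ref{eq:bulk}) holds for all $m\ge T$ with probability tending to one. Call the state at $m$ \emph{good} if (\ref{eq:bulk}) holds and $\gamma_j(m)\ge g_j/2$ for all $j<r$.

\emph{One step.} Given the spectra at all sample sizes from $m$ upwards, $Y_mY_m'$ is orthogonally invariant. The spectrum at $m-1$ is therefore that of the compression of $\diag(a_k(m))$ to $\xi^\perp$, with an independent $\xi\sim N(0,I_m)$. Consider a good state and drop the argument $m$. For $j\le r$, the value $a_j(m-1)$ is the root in $(a_{j+1},a_j)$ of $\sum_k\xi_k^2/(z-a_k)=0$, that is, of
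\begin{align}
\frac{a_j}z=1+\frac{\xi_j^2}{\Psi_j(z)},\qquad\Psi_j(z)=\sum_{k\ne j}\xi_k^2\frac z{z-a_k}. \label{eq:secular}
\end{align}
Put $L_m=10\log m$. With probability tending to one, $\max_k\xi_k^2\le L_m$ and $\sum_{k>r}\xi_k^2\ge m/2$ at every step $m>T$. Suppose that this is the case. With $t=|\log(z/a_k)|$ we have
\begin{align}
\Big|\frac z{z-a_k}\Big|\le1+\frac1t,\qquad-\frac{d}{d\log z}\,\frac z{z-a_k}=\frac{za_k}{(z-a_k)^2}\le\frac1{t^2}. \label{eq:kernel}
\end{align}
Let $|\log(z/a_j)|\le T^{-1/2}/4$. Then $t\ge|j-k|T^{-1/2}/4$ for $k\le r$, $k\ne j$. The absolute values of these terms of $\Psi_j(z)$ sum to at most $CL_m\sqrt T\log T$, while the terms with $k>r$ sum to at least $m/2$. Hence $\Psi_j(z)\ge m/4$, and this remains true if a term with $k\le r$ is deleted. Also $|d\Psi_j/d\log z|\le CL_mm$. It follows from (\ref{eq:secular}) that
\[
0\le\log\frac{a_j(m)}{a_j(m-1)}\le\frac{4L_m}m,\qquad\log\frac{a_j(m)}{a_j(m-1)}=\frac{\xi_j^2}{\Psi_j(a_j)}+O\Big(\frac{L_m^3}{m^2}\Big).
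\]
Fix $j<r$, and let $\Psi$ be the sum in (\ref{eq:secular}) without the terms $j$ and $j+1$. Then $\Psi_j(a_j)\ge\Psi(a_j)$ and $\Psi_{j+1}(a_{j+1})\le\Psi(a_{j+1})$. Therefore $\gamma_j(m)-\gamma_j(m-1)\le\zeta_{jm}+CL_m^3/m^2$, where
\[
\zeta_{jm}=\frac{\xi_j^2}{\max\{\Psi(a_j),m/4\}}-\frac{\xi_{j+1}^2}{\max\{\Psi(a_{j+1}),m/4\}}.
\]

\emph{Summing the steps.} Define $\zeta_{jm}$ by this formula for every $\xi$ in a good state, and as zero in other states. In a good state the denominators are independent of $(\xi_j,\xi_{j+1})$, and $\Psi(a_{j+1})\ge\Psi(a_j)$. By (\ref{eq:bulk}) and (\ref{eq:kernel}), the conditional mean of $\zeta_{jm}$ is then at most
\[
\frac{16}{m^2}\sum_{k\ne j,j+1}\int_{a_{j+1}}^{a_j}\frac{za_k}{(z-a_k)^2}\frac{dz}z\le\frac{C\gamma_j(m)}{m^2}\Big(\frac T\omega+\frac n{\mu_r}\Big)=o(1)\,\gamma_j(m)\frac T{m^2}.
\]
Moreover $|\zeta_{jm}|\le4(\xi_j^2+\xi_{j+1}^2)/m$. By Bernstein's maximal inequality for martingales, the partial sums of the centred $\zeta_{jm}$ stay within $g_j/20$ except with probability $2e^{-cTg_j^2}$. By (\ref{eq:gap}) this holds for all $j$ with probability tending to one.

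On these events, suppose that some $\gamma_j$ falls below $g_j/2$ as $m$ decreases to $T$, and take the first such time. Go back to the last time at which $\gamma_j\ge0.8g_j$. The next step lowers $\gamma_j$ by at most $4L_m/m=o(g_j)$, and in the later steps $\gamma_j\le g_j$. The total decrease is thus at most $g_j/10+o(g_j)+C(\log T)^3/T<0.3g_j$, a contradiction.
\end{proof}

We next compare two independent samples along the Gaussian interpolation of Maurey and Pisier \citep{pisier1986}. Both samples have the same bias, so it never has to be computed.

\begin{lemma}[Two Samples Give the Same Components]\label{lem:repro}
Assume A\ref{A:model}, A\ref{A:strength} and (\ref{eq:gap}). If $Z^*$ is computed from an independent copy $Y^*$ of $Y$, then $\min_S\norm{Z-Z^*S}\to0$ in probability, where $S$ ranges over diagonal sign matrices.
\end{lemma}
\begin{proof}
Let $Y(\theta)=Y\cos\theta+Y^*\sin\theta$ for $0\le\theta\le\pi/2$. For each $\theta$ it has the law of $Y$, and $\dot Y(\theta)=G\Gamma^{1/2}$ with $G$ standard Gaussian and independent of $Y(\theta)$. Call $\theta$ \emph{good} if $Y(\theta)$ is tame and $\log(a_j/a_{j+1})\ge g_j/4$ for all $j<r$. At a good $\theta$ put $\Xi=\hat U'GZ+Z'G'\hat U$. Differentiating the eigenvalue equations of $Y'Y$ gives
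\[
\frac{d\log a_j}{d\theta}=\frac{\Xi_{jj}}{\sqrt T},\qquad\dot Z=Z\Omega+\Upsilon,
\]
where $\Omega_{jj}=-\Xi_{jj}/(2\sqrt T)$, $\Omega_{kj}=a_k\Xi_{kj}/\{\sqrt T(a_j-a_k)\}$ for $k\ne j$, and
\[
\Upsilon=\sqrt T\,\Gamma^{1/2}\Pi\sum_{q\ge0}(\Pi Y'Y\Pi)^q\Big[T^{-1/2}\Pi Y'GZ+\Pi\Gamma^{1/2}G'\hat U\Big]D^{-q-1}.
\]

We first show that every $\theta$ is good with probability tending to one. Tameness for all $\theta$ follows from (F1) applied to $[X,X^*]$ and $[N,N^*]$. At a good $\theta$, the variable $\Xi_{jj}$ is conditionally centred normal with bounded variance. By Jensen's inequality, the variation $\Delta_j$ of $\log a_j$ over the good $\theta$ satisfies $\E\exp(cT\Delta_j^2)\le2$. Hence
\[
\sum_{j<r}\Pp(\Delta_j+\Delta_{j+1}\ge g_j/4)\le4\sum_{j<r}e^{-cTg_j^2}\to0.
\]
Lemma \ref{lem:gaps} at $\theta=0$ and continuity now give the claim.

It remains to show that $\E(\norm{\dot Z}\mid Y(\theta))\to0$ uniformly at good $\theta$, since integration along the path then proves the lemma. By Lemma \ref{lem:space} and (F1), the square bracket in $\Upsilon$ has expected norm at most $C\sqrt{T\rho}$. So $\E\norm\Upsilon\le C\rho/\mu_r\to0$.

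The entries of $\hat U'GZ$ have covariance matrix at most $CI$. By (\ref{eq:kernel}) and (F2), $\E\norm\Omega$ is at most $C$ times the expected largest row norm of a matrix with independent $N(0,\sigma_{jk}^2)$ entries, where
\[
\sigma_{jj}=T^{-1/2},\qquad\sigma_{jk}=\sigma_{kj}=T^{-1/2}\Big(1+\frac4{g_j+\dots+g_{k-1}}\Big)\quad(j<k).
\]
Put $g_0=g_r=1$. Then
\[
\sum_k\sigma_{jk}^2\le\frac{Cr}T+\frac C{T\min_ig_i^2}\to0,\qquad\max_k\sigma_{jk}\le\frac5{\sqrt T\min(g_{j-1},g_j)}.
\]
By Gaussian concentration, the largest row norm exceeds $o(1)+t$ with probability at most $2\sum_{j=0}^r\exp(-cTg_j^2t^2)$. By (\ref{eq:gap}), the integral of this bound over $t\ge t_0$ tends to zero for every $t_0>0$. Thus $\E\norm\Omega\to0$.
\end{proof}

We turn to necessity. Let $R_j(\psi)\in O(r)$ rotate the coordinates $(j,j+1)$ by the angle $\psi$, and let $\mathbb D$ be the closed unit disc.

\begin{lemma}[A Full Turn Cannot Be Undone]\label{lem:top}
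There is no map $B:\mathbb D\to O(r)$ such that $B(e^{i\psi})=B(1)R_j(\psi)$ for all $\psi$ and, for some $\eta>0$, $d(B(z),B(z'))\le1/4$ whenever $|z-z'|<\eta$.
\end{lemma}
\begin{proof}
Triangulate $\mathbb D$ finely. Distinct signed permutations are at least $\sqrt2$ apart. Each oriented edge $vw$ therefore has a unique $P_{vw}$ with $\norm{B(v)-P_{vw}B(w)}\le1/4$, and $P_{uv}P_{vw}=P_{uw}$ on every triangle. Since $\mathbb D$ is simply connected, $P_{vw}=P_v^{-1}P_w$ for some signed permutations $P_v$.

The matrices $P_vB(v)$ differ by at most $1/4$ along edges, so their affine interpolation maps $\mathbb D$ continuously into $GL(r)$. On boundary edges $P_{vw}=I$. The boundary loop is thus within $1/2$ of $\psi\mapsto PB(1)R_j(\psi)$ for a single $P$, and is homotopic to it in $GL(r)$. But a full turn in a plane is not contractible in $GL(r)$.
\end{proof}

Given an estimator and $\delta>0$, call $V\in\mathcal V$ \emph{regular} if there is a \emph{centre} $B(V)\in O(r)$ with
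\[
\Pp_V\{\ell(\hat K,\Lambda_V,B(V))\le6\delta\}>2/3.
\]
A \emph{filling} of $(V,j)$ is a continuous map $\mathbb D\to\mathcal V$ with boundary values $VR_j(\psi)$.

\begin{lemma}[Undetectable Rotations Force Irregular Points]\label{lem:obst}
Assume A\ref{A:model} and A\ref{A:strength}. Let $J\subset\{1,\dots,r-1\}$ consist of indices of equal parity with $\max_{j\in J}g_j\to0$. Let $\pi$ be a probability on $J$ such that, for some $c_0>0$,
\begin{align}
\sum_{j\in J}\pi_j^2\exp(c_0Tg_j^2)=O(1). \label{eq:hidden}
\end{align}
Suppose that $\hat K$ estimates a normalisation $A$ on average. Let $V$ be uniform and $j\sim\pi$ be independent. Then, for a constant $\delta\in(0,10^{-3}]$ depending only on $c_0$, with probability tending to one every filling of $(V,j)$ contains a point that is not regular.
\end{lemma}
\begin{proof}
Choose an integer $q$ such that $\tau=2\pi/q$ satisfies $8\tau^2\le c_0$, and put $\delta=1/(1000q)$.

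Fix $V$ and angles $\phi_j\in[0,\tau]$, and let $L_j$ be the density of $\Pp_{VR_j(\phi_j)}$ with respect to $\Pp_V$. It involves only the data along columns $j$ and $j+1$ of $V$. The $L_j$, $j\in J$, are therefore independent under $\Pp_V$. The standardised change $\Delta$ in the $2\times2$ covariance matrix has norm at most $2g_j\tau$, so
\[
\E_VL_j^2=\det(I_2-\Delta^2)^{-T/2}\le\exp(8Tg_j^2\tau^2).
\]
By (\ref{eq:hidden}), $\E_V(\sum_j\pi_jL_j)^2\le C$ for every choice of the angles.

Let $\mathcal F_V$ be the event $\{\ell(\hat K,\Lambda_V,A(\Lambda_V))>\delta\}$. Call $j$ \emph{bad for $V$} if $\Pp_{VR_j(\phi)}(\mathcal F_V)>1/4$ for some $\phi\in[0,\tau]$. Choosing such an angle for each bad $j$, we obtain from the Cauchy--Schwarz inequality
\[
\pi\{j\text{ is bad for }V\}\le C\alpha_\delta(V)^{1/2}.
\]
Now let $(V,j)$ be random and put $V_\psi=VR_j(\psi)$. Each $V_\psi$ is uniform and independent of $j$. So with probability tending to one, $j$ is bad for none of $V_0,V_\tau,\dots,V_{(q-1)\tau}$.

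Take such a pair, and suppose that it has a filling consisting of regular points. The matrices $\tilde R(\phi)=M^{-1/2}R_j(\phi)M^{1/2}$ form a group and satisfy
\[
\Lambda_{V_{\psi+\phi}}=\Lambda_{V_\psi}\tilde R(\phi),\qquad\norm{\tilde R(\phi)}\le2,\qquad\norm{\tilde R(\phi)-R_j(\phi)}\le g_j.
\]
Let $\psi=k\tau$ and $\phi\in[0,\tau]$. Under $\Pp_{V_{\psi+\phi}}$, the complement of $\mathcal F_{V_\psi}$ and the event defining $B(V_{\psi+\phi})$ have probabilities summing to more than one. A sample in both events shows that
\[
d\big(B(V_{\psi+\phi}),A(\Lambda_{V_\psi})\tilde R(\phi)\big)\le8\delta.
\]
Hence $\psi\mapsto B(V_\psi)\tilde R(-\psi)$ varies by at most $32\delta$ in $d$ on each interval $[k\tau,(k+1)\tau]$. Adding up gives, for all $\psi$,
\[
d\big(B(V_\psi),B(V)R_j(\psi)\big)\le64q\delta+g_j\le0.07.
\]
Any two sufficiently close points $V_1,V_2$ of the filling have laws less than $1/3$ apart in total variation and satisfy $\norm{\Lambda_{V_1}-\Lambda_{V_2}}\le1$. The events defining their centres then intersect, so $d(B(V_1),B(V_2))\le18\delta$. Use the centres in the interior of $\mathbb D$ and $B(V)R_j(\psi)$ on its boundary. Since $18\delta+2\cdot0.07<1/4$, this contradicts Lemma \ref{lem:top}.
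\end{proof}

\begin{theorem}[Principal Components Work Whenever Anything Does]\label{thm:equiv}
Under A\ref{A:model} and A\ref{A:strength} the following are equivalent.
\begin{itemize}
\item[(i)] Some normalisation is uniformly estimable.
\item[(ii)] The weights $\hat K_{pc}$ estimate the principal normalisation uniformly.
\item[(iii)] $\sum_{j<r}\exp(-cTg_j^2)\to0$ for every $c>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i).

\emph{(i) implies (iii).} Suppose that $w_j=\exp(-c_0Tg_j^2)$ satisfies $\sum_jw_j\ge c$ along a subsequence. The indices with $g_j>T^{-1/4}$ contribute $o(1)$. Among the others, let $J$ be the parity class of larger total weight, and put $\pi_j=w_j/\sum_{k\in J}w_k$. The sum in (\ref{eq:hidden}) equals $1/\sum_{k\in J}w_k$, so Lemma \ref{lem:obst} applies. By (i), every $V$ is regular for large $T$, with centre $A(\Lambda_V)$. Since $n\ge r+2$, the manifold $\mathcal V$ is simply connected, so every $(V,j)$ has a filling. This is a contradiction.

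\emph{(iii) implies (ii).} The $\mu_j$ are distinct for large $T$, and the law of the loss is the same for all $V$. By Lemma \ref{lem:space}(ii) it suffices to show that $H$ approaches the set of signed permutations. Lemmas \ref{lem:space} and \ref{lem:repro} and Fubini's theorem give non-random $H_0\in O(r)$ and $\eta\to0$ with
\[
\Pp\big(\min_S\norm{H-H_0S}\le\eta\big)\to1.
\]
Changing signs among the first $r$ columns of $Y$ preserves its law and replaces $H$ by $SH$, up to column signs. So for every sign matrix $S$ there is a sign matrix $\varphi(S)$ with $\norm{SH_0-H_0\varphi(S)}\le2\eta$. Distinct sign matrices are at distance $2>6\eta$, so $\varphi$ is a homomorphism.

The average $\bar H$ of $SH_0\varphi(S)$ over all $S$ is within $2\eta$ of $H_0$ and satisfies $S\bar H=\bar H\varphi(S)$ for all $S$. Each column of $\bar H$ is thus an eigenvector of every $S$, and has at most one non-zero entry. The singular values of $\bar H$ are within $2\eta$ of one, so $\bar H$ is within $2\eta$ of a signed permutation.
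\end{proof}

\section{Asymptotic Theory for Typical Loadings}
Lemma \ref{lem:obst} produces a single irregular point on a surface, which could be negligible under the uniform distribution. To exclude this, we build a random filling on which irregular points are unlikely to occur anywhere. It moves the plane of rotation from two neighbouring factors through dyadic groups of factors and finally out of the factor space. The groups grow just fast enough to offset the growing Fisher information.

\begin{theorem}[A Limit on the Number of Factors]\label{thm:barrier}
Under A\ref{A:model} and A\ref{A:strength}, if some normalisation is estimable on average, then
\[
r=o\Big(\sqrt T+\log(\mu_1/\mu_r)\sqrt{T/\log T}\Big).
\]
In particular $r=o(\sqrt{T\log T})$.
\end{theorem}
\begin{proof}
The last claim follows from $\mu_1/\mu_r\le T$. Suppose that $\hat K$ estimates $A$ on average and that, along a subsequence, $r$ is at least a constant times the expression in brackets.

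\emph{Step 1: a crowded part of the spectrum.} At least $r/2$ eigenvalues are at most $\nu_0=2B_\Lambda n/r$. For $i\ge0$, let $m_i$ count those in $(2^{-i-1}\nu_0,2^{-i}\nu_0]$. At most $k_0=2+\log_2(\mu_1/\mu_r)$ of these intervals are occupied. The intervals with $m_i<r/(8k_0)$ contain at most $r/8$ eigenvalues in total, and so do those with $m_i<2^{-i/3}r/40$. Choose an interval of neither kind, and put
\[
m=m_i,\qquad\nu=2^{-i}\nu_0,\qquad\kappa=\max(1,T/m^2).
\]
Then $m\ge c\sqrt{T/\log T}$. Moreover $x=mn/(T\nu)=2^imr/(2B_\Lambda T)$ satisfies $x\ge cr^2/T\ge c$ and $xm^2/T\ge cr^4/T^2\ge c$. In summary,
\begin{align}
m\to\infty,\qquad\kappa\le C\log m,\qquad\frac{mn}{T\nu}\ge c\kappa,\qquad\frac{r\nu}n\le C. \label{eq:window}
\end{align}

Let $\mathcal W$ be the $m$ consecutive indices belonging to this interval. Consider the $j\in\mathcal W$ for which
\begin{align}
\mu_j-\mu_{j+k}\le4k\nu/m\qquad\text{whenever }k\ge1\text{ and }j+k\in\mathcal W. \label{eq:maximal}
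\end{align}
Proceeding from the left, the other indices can be covered by disjoint intervals $[j,j+k)$ that violate (\ref{eq:maximal}). The eigenvalues fall by at most $\nu/2$ over $\mathcal W$, so these intervals have total length at most $m/8$. Hence the first half of $\mathcal W$ contains a set $J$ of at least $m/8$ indices of equal parity that satisfy (\ref{eq:maximal}).

For $j\in J$ we have $g_j\le8/m$ and $Tg_j^2\le C\log m$. The uniform distribution $\pi$ on $J$ therefore satisfies (\ref{eq:hidden}) for a small $c_0$. Fix $\delta$ as in Lemma \ref{lem:obst}. We shall contradict that lemma by constructing a filling that is entirely regular with probability tending to one.

\emph{Step 2: a smooth measure of irregularity.} Let $\hat K$ and $\hat K^*$ come from two independent samples, and put
\begin{align*}
\Theta_V&=\max\big\{d(\hat K\Lambda_V,\hat K^*\Lambda_V),\ \dist(\hat K\Lambda_V,O(r)),\ \norm{\hat K},\ \norm{\hat K^*}\big\},\\
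h_V&=\min\{1,(\Theta_V/\delta-2)_+\},\qquad b(V)=\E_Vh_V.
\end{align*}
The function $b$ is Lipschitz on $\mathcal V$. Since $b\le2\alpha_\delta$, its mean $\bar b$ under the uniform distribution tends to zero.

If $b(V)<1/3$, then $V$ is regular. Indeed, for some value of $\hat K$ the conditional probability of $\Theta_V<3\delta$ exceeds $2/3$. An orthogonal matrix nearest to this $\hat K\Lambda_V$ is then a centre.

The derivative of $b$ has a \emph{direct part}, from $h_V$, and a \emph{score part}, from $\Pp_V$. Complete the columns of $V$ to an orthonormal basis $v_1,\dots,v_n$. Put $\lambda_k=1+\mu_k$ for $k\le r$ and $\lambda_k=1$ otherwise. The score of the two samples for a rotation of $v_k$ towards $v_i$ is
\[
S_{ki}=(\lambda_i^{-1}-\lambda_k^{-1})\sum_{t=1}^{2T}(v_k'y_t)(v_i'y_t),\qquad\E_VS_{ki}^2=\frac{2T(\lambda_k-\lambda_i)^2}{\lambda_k\lambda_i}.
\]
Put $\beta_{ki}=\E_V(h_VS_{ki})$. For $I\subset\{1,\dots,r\}$ let
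\[
w_V(I)=\sum_{k\in I}\sum_{i\ne k}\beta_{ki}^2/\E_VS_{ki}^2,\qquad\text{with }0/0=0.
\]
This does not depend on how the basis is completed. The scores with $k<i$ are orthogonal, so Bessel's inequality gives $w_V(\{1,\dots,r\})\le2$. Consequently, for $j\sim\pi$, fixed $V$ and $k\le m/2$,
\begin{align}
\E\,w_V(\{j,\dots,j+k-1\})^2\le Ck/m. \label{eq:bessel}
\end{align}

\emph{Step 3: the filling.} Let $L$ be the largest integer with $2^{L+1}\le m/(2\kappa^2)$. By (\ref{eq:window}), $L\ge1$. Draw $j\sim\pi$ and define orthonormal pairs $E_0,\dots,E_{L+1}$ of vectors in $\R^{r+2}$:
\begin{itemize}
\item $E_0$ consists of the coordinate vectors $j$ and $j+1$;
\item for $1\le l\le L$, the $E_l$ are independent uniform pairs supported on the coordinates $I_l=\{j+2^l,\dots,j+2^{l+1}-1\}\subset\mathcal W$;
\item $E_{L+1}$ consists of the last two coordinate vectors.
\end{itemize}
The supports are disjoint. For $0\le l\le L$ and $z=(s,\psi)\in[0,\pi/2]\times[0,2\pi]$, let $Q_l(z)$ be the rotation by $\psi$ in the plane of the orthonormal pair $E_l\cos s+E_{l+1}\sin s$.

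Independently, draw a uniform $n\times(r+2)$ matrix $\tilde V$ with orthonormal columns. Let $V$ and $V_l(z)$ be the first $r$ columns of $\tilde V$ and of $\tilde VQ_l(z)$. For $l=0$ and $s=0$ the loop in $\psi$ is $VR_j(\psi)$. For $l=L$ and $s=\pi/2$ it is constant. Consecutive pieces agree along their common loop, so together they form a filling of $(V,j)$. Each piece contains $V$, at $\psi=0$.

For fixed $l$ and $z$, the matrix $\tilde VQ_l(z)$ is uniform and independent of $j$ and of all the pairs. For either partial derivative, $Q_l'\partial Q_l$ is a combination, with bounded coefficients, of the six matrices $qp'-pq'$ formed from distinct vectors $p,q$ of $E_l$ and $E_{l+1}$.

\emph{Step 4: derivatives along the filling.} We bound the fourth moment of the derivative of $b$ at $V_l(z)$ in each of these six directions.

Suppose first that $p$ and $q$ are supported on the first $r$ coordinates. Both supports lie in $I=\{j,\dots,j+k-1\}$ with $k=2^{\min(l+2,L+1)}$. By (\ref{eq:maximal}), the scores with both indices in $I$ have variance at most $C\kappa4^l$. The score part is $p'\beta q$. Condition on $j$ and $V_l(z)$ and apply (F3) twice; if $p$ and $q$ belong to the same pair, then $q$ is uniform orthogonally to $p$. For $l=0$ simply use $|p'\beta q|\le\norm{\beta_{I\times I}}_F$. Together with (\ref{eq:bessel}) this gives
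\[
\E(p'\beta q)^4\le C2^{-4l}\E\norm{\beta_{I\times I}}_F^4\le C\kappa^2\E\,w_{V_l(z)}(I)^2\le C\kappa^22^l/m.
\]
For the direct part put $\Omega=qp'-pq'$. The motion multiplies $\hat K\Lambda_V$ and $\hat K^*\Lambda_V$ on the right by $M^{-1/2}e^{t\Omega}M^{1/2}$. By (\ref{eq:maximal}) this matrix is within $C|t|2^l/m$ of $e^{t\Omega}$, and a common orthogonal factor leaves $\Theta_V$ unchanged. Furthermore, $h_V$ is locally constant unless $\Theta_V\le3\delta$, in which case both matrices have norm at most $2$. So the direct part is at most $C2^l/m$.

Suppose next that $p$ belongs to $E_L$ and $q$ to $E_{L+1}$. Then $\dot V=up'$, where $u$ is one of the last two columns of $\tilde VQ_L(z)$. Given $V_L(z)$, $j$ and $p$, it is uniform on the unit sphere orthogonal to $V_L(z)$. The relevant scores have variance at most $2T\nu$. By (F3), (\ref{eq:bessel}) and (\ref{eq:window}), the score part has fourth moment at most
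\[
C\Big(\frac{T\nu}{2^Ln}\Big)^2\frac{2^L}m=C\Big(\frac{T\nu}{mn}\Big)^2\frac m{2^L}\le C.
\]
We have $h_V=1$ for all $V$ unless $\norm{\hat K},\norm{\hat K^*}\le1$. In the latter case $h_V$ changes at rate at most $C\sqrt\nu(\norm{\hat Ku}+\norm{\hat K^*u})$. By (F3) the direct part has fourth moment at most $C(r\nu/n)^2\le C$.

Finally, if $p$ and $q$ both belong to $E_{L+1}$, then $V$ does not move. Since $\kappa^22^L/m\le1$, the functions $b_l=b\circ V_l$ satisfy in all cases
\[
\E\int\norm{\nabla b_l}^4\le C2^{l-L},\qquad\E\int b_l^4\le C\bar b.
\]
By (F4) and the Cauchy--Schwarz inequality,
\[
\E\max_l(\osc b_l)^4\le C\bar b^{1/2}\sum_{l=0}^L2^{(l-L)/2}\to0.
\]
On the whole filling $b\le b(V)+\max_l\osc b_l$, which tends to zero in probability. So all its points are regular with probability tending to one. This contradicts Lemma \ref{lem:obst}.
\end{proof}

\begin{theorem}[The Limits Are Sharp]\label{thm:sharp}
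Assume A\ref{A:model}.
\begin{itemize}
\item[(i)] For every $r=o(\sqrt{T\log T})$ and $n\ge T$ there are eigenvalues satisfying A\ref{A:strength} for which $\hat K_{pc}$ estimates the principal normalisation uniformly.
\end{itemize}
Assume in addition A\ref{A:strength} and $cn/r\le\mu_r\le\mu_1\le Cn/r$.
\begin{itemize}
\item[(ii)] Some normalisation is estimable on average if and only if $r=o(\sqrt T)$. In that case the triangular normalisation is.
\item[(iii)] A uniformly estimable normalisation exists only if $r=o(\sqrt{T/\log T})$. If $\min_jg_j\ge c/r$, this condition is also sufficient.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $\mu_j=(n/r)T^{-(j-1)/(3r)}$. Then A\ref{A:strength} holds and $g_j\ge c\min(1,r^{-1}\log T)$. So $Tg_j^2/\log T\to\infty$, and Theorem \ref{thm:equiv} applies.

(iii) Since $\sum_jg_j\le C$, at least half of the gaps are at most $C/r$. For $r\ge2$, condition (\ref{eq:gap}) therefore forces $r\exp(-cT/r^2)\to0$ for every $c>0$. This is equivalent to $r=o(\sqrt{T/\log T})$. If $\min_jg_j\ge c/r$, it also implies (\ref{eq:gap}).

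(ii) Necessity is Theorem \ref{thm:barrier}. For sufficiency put $\mu=n/r$, let $A$ be the triangular normalisation, defined by the same rule on all matrices of full rank, and set
\[
\tilde\Lambda=\hat V(D/T-I_r)_+^{1/2},\qquad\hat K=A(\tilde\Lambda)\tilde\Lambda^+.
\]
Applying (F1) to the blocks of $Y'Y$ gives $\norm{Y'Y/T-\Gamma}=O_P(\mu\sqrt{r/T})$. By Weyl's inequality, $\Xi=\tilde\Lambda\tilde\Lambda'-\Lambda\Lambda'$ has the same order. Now
\[
(\Lambda^+\tilde\Lambda)(\Lambda^+\tilde\Lambda)'-I_r=\Lambda^+\Xi(\Lambda^+)',\qquad(I-\Lambda\Lambda^+)\tilde\Lambda=(I-\Lambda\Lambda^+)\Xi(\tilde\Lambda^+)'.
\]
So after a rotation of $\tilde\Lambda$, which does not change $\hat K$, we have $\eta=\mu^{-1/2}\norm{\tilde\Lambda-\Lambda}=O_P(\sqrt{r/T})$. Then $\norm{\hat K}\to0$ and $\hat K\Lambda=A(\tilde\Lambda)+O_P(\eta)$. It remains to compare $A(\tilde\Lambda)$ with $A(\Lambda)$, and we may assume $r\ge2$.

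The rows of $A(\Lambda)$ are the Gram--Schmidt orthonormalisation of the first $r$ rows of $\Lambda$. The last of them is determined up to sign by the others. By orthogonal invariance we may fix $\Lambda$ and instead use the rows of $W'\Lambda$, where $W$ is a uniform $n\times(r-1)$ frame independent of the data. Gram--Schmidt is unaffected by a triangular change of this frame, so we may take $W$ standard Gaussian.

Condition on data for which $\eta$ is small, and rescale to $\mu=1$. For $0\le s\le1$ let $\Lambda_s=\Lambda+s(\tilde\Lambda-\Lambda)$ and write
\[
\Lambda_s'W=Q_s\begin{pmatrix}U_s\\0\end{pmatrix},
\]
with $Q_s\in SO(r)$ and $U_s$ upper triangular with positive diagonal. Let $U_{s,k}$ be the leading block of $U_s$ of size $r-k$. By (F1), $\E\norm{U_{s,k}^{-1}}\le C\sqrt r/k$. In particular $\int_0^1\norm{U_s^{-1}}ds<\infty$ almost surely. The least singular value of $\Lambda_s'W$ is Lipschitz in $s$, so it never vanishes, and $Q_s$ is smooth.

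The skew-symmetric matrix $Q_s'\dot Q_s$ has the same strictly lower triangular part as $Q_s'(\tilde\Lambda-\Lambda)'WU_s^{-1}$. Decompose $\tilde\Lambda-\Lambda=\Lambda_sB+\Delta$ with $\Lambda_s'\Delta=0$, so that $\norm B,\norm\Delta\le C\eta$. The term with $B$ consists of the first $r-1$ columns of $Q_s'B'Q_s$, and has Frobenius norm at most $C\sqrt r\,\eta$.

The term with $\Delta$ is centred Gaussian given $\Lambda_s'W$. For $k=1,2,4,\dots$ take its strictly lower entries in the columns $j$ with $k\le r-j<2k$. They fit into a $2k\times k$ block and have covariance matrix at most $C\eta^2\norm{U_{s,k}^{-1}}^2I$. By (F1) and (F2), the expected norm of this block is at most $C\eta\sqrt{r/k}$. Summing over $k$ and integrating over $s$ gives
\[
\E\big[d(A(\tilde\Lambda),A(\Lambda))\mid Y\big]\le\E\big[\norm{Q_1-Q_0}\mid Y\big]\le C\sqrt r\,\eta=O_P(r/\sqrt T),
\]
which tends to zero.
\end{proof}

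\section{Conclusion}
In the Gaussian model with white noise and an estimable factor space, separated eigenvalues are needed by every normalisation that is to be estimated uniformly. Condition (\ref{eq:gap}) is the exact amount of separation, and principal components need no more. Giving up uniformity helps, since for strong factors of comparable size the triangular normalisation then works without any gaps as long as $r=o(\sqrt T)$. But no normalisation and no spectrum reaches $r\asymp\sqrt{T\log T}$.

These results concern joint recovery. When $r$ grows, failure means that some linear combination is poorly estimated, not that each factor is. They also concern normalisations, which exclude no loadings, and prior information such as sparsity may change the answer. We have not extended the positive results to dependent or non-Gaussian data. For arbitrary spectra, an exact condition for estimability on average remains open.

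\end{document}
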